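\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimum Width of a Universal SPD Network\\ with an Eigenvalue Rectifier Activation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SPDNet is a standard deep architecture for symmetric positive definite (SPD) matrices, but it has not been known whether it is a universal approximator. Its layers are known to collapse when the weights are semi-orthogonal. We settle the question for arbitrary weights, i.e., for
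$$
X_l=\sigma(W_lX_{l-1}W_l^\top),\qquad f(X_0)=\tr(A\log X_L)+b,
$$
where $X_0$ is a $d\times d$ SPD matrix and $\sigma$ rectifies eigenvalues. The minimum width for universal approximation is exactly $d+1$, in the uniform norm and in every $L^p$ norm. If no layer is wider than the input, as in the standard design, then no depth and no weights predict
$$
\sgn\cos(\omega\log\det X_0)
$$
with error below $1/2-O(1/\omega)$ under a smooth compactly supported density. This holds although, for $d\ge2$, such networks fit every finite sample. With one more row and column, an explicit construction approximates every continuous function.
\end{abstract}

\section{Introduction}
Covariance matrices are the natural data in brain--computer interfaces, radar and several vision tasks. SPDNet \citep{huang} and its descendants \citep{brooks,kobler} process them without flattening. Each layer applies a congruence $X\mapsto WXW^\top$ (BiMap) and raises the small eigenvalues to a threshold (ReEig). A matrix logarithm (LogEig) and an affine map produce the output. Little is known about the functions that these networks can approximate.

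For networks on vectors, this question is well understood. One wide hidden layer suffices \citep{cybenko,leshno}. For deep ReLU networks with $N$ inputs and one output, the minimum width on a cube is $N+1$ in the uniform norm \citep{hanin} and $\max(N,2)$ in $L^p$ \citep{kim}. The constructions use arbitrary affine maps between layers, while SPDNet has only congruences and no additive biases. The lower bounds at width $N$ rest on the topology of level sets \citep{hanin,johnson}, and the $L^p$ result shows that such arguments do not control the average error.

For SPD data, one can obtain universality by applying an ordinary network to $\log X$ \citep{kratsios}, but this makes no use of the matrix layers. The closest works to ours are \citet{oswald} and \citet{maia}. They show that a deep stack of BiMap and ReEig layers with semi-orthogonal weights is equivalent to a network with a single nonlinearity. Their argument depends on the constraint. It no longer applies when the constraint is dropped, or when Riemannian batch normalization \citep{brooks} inserts learned non-orthogonal congruences. It remains to decide whether the limitation comes from the constraint or from the architecture, and what is needed to remove it.

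In this paper, we answer both questions. Networks of width at most $d$ are not universal, whatever their weights and depth, and on some labels that depend only on the determinant they are barely better than guessing. Networks of width $d+1$ are universal. We also show that unconstrained networks do not collapse: at fixed width at least two, the number of real labels that they can fit grows linearly with the depth.

\section{Preliminary}
Let $\Sym_d$ be the space of real symmetric $d\times d$ matrices, of dimension $N=d(d+1)/2$, and let $\Pos_d\subset\Sym_d$ be the positive definite cone. We write $t_+=\max(t,0)$ and use $\oplus$ for block diagonal matrices. We put $\sgn t=1$ for $t>0$ and $\sgn t=-1$ otherwise. For a spectral decomposition $Y=\sum_i\lambda_iv_iv_i^\top$, the eigenvalue rectifier is
\begin{equation}
\sigma(Y)=\sum_i\max(\lambda_i,1)\,v_iv_i^\top .
\end{equation}
It is the Frobenius projection onto $\{Y\succeq I\}$, so it is Lipschitz. An \emph{SPD network} of depth $L$ with $q$ outputs is
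\begin{equation}\label{eq:net}
X_0=X\in\Pos_d,\qquad X_l=\sigma(W_lX_{l-1}W_l^\top),\qquad f(X)=\Lambda(\log X_L),
\end{equation}
where $W_l\in\R^{d_l\times d_{l-1}}$ is arbitrary, $d_0=d$, and $\Lambda:\Sym_{d_L}\to\R^q$ is affine. Its \emph{width} is $\max_{l\ge1}d_l$. Since $X_l\succeq I$ for $l\geq1$, the network is well defined even for singular weights, and it is jointly continuous in the input and the weights.

The standard SPDNet has $d\ge d_1\ge\dots\ge d_L$ and weights of full row rank. Its usual variations are covered by (\ref{eq:net}). Any positive threshold can be scaled to $1$. Batch normalization at inference time is a congruence and can be absorbed into a weight. A final BiMap without a rectifier can be scaled up until a rectifier after it would be idle, because
\begin{equation}\label{eq:scalar}
\log(\alpha Y)=(\log\alpha)I+\log Y\qquad(\alpha>0).
\end{equation}

We give $\Pos_d$ the affine-invariant metric $\langle H,H'\rangle_X=\tr(X^{-1}HX^{-1}H')$. Gradients and lengths of tangent vectors refer to this metric, and $\mu$ is its volume measure, which has the same null sets as Lebesgue measure. Put $\tau(X)=\log\det X$. We use two known results.

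\begin{prop}[{\citealp[Chapter 6]{bhatia}}]\label{prop:geo}
For invertible $V$, the map $X\mapsto VXV^\top$ is an isometry of $\Pos_d$. The geodesics are the curves $t\mapsto V\exp(tZ)V^\top$ with $V$ invertible and $Z$ diagonal.
\end{prop}

A \emph{max-min string} of length $n$ is a function $g_n$ built from affine functions $\ell_0,\dots,\ell_n$ by putting $g_0=\ell_0$ and, for each $i\ge1$, either $g_i=\max(g_{i-1},\ell_i)$ or $g_i=\min(g_{i-1},\ell_i)$.

\begin{prop}[\citealp{hanin}]\label{prop:string}
Every continuous real function on a compact subset of $\R^N$ is a uniform limit of max-min strings.
\end{prop}

\section{Main result}
Consider first weights with $W_lW_l^\top=I$. Then $X_1\succeq I$ implies $W_2X_1W_2^\top\succeq I$, and every rectifier after the first is idle. This is the collapse found by \citet{oswald} and \citet{maia}. With general weights, every rectifier can be active.

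A different obstruction then appears. When a layer clips the smallest eigenvalue, it merges a whole curve of inputs, and $\tau$ changes at unit speed along this curve. In an ordinary ReLU network, such curves can be squeezed into corridors of negligible volume. We show that this cannot happen here: the curves of all layers fit together into one vector field with nonnegative divergence. Consequently, the mass that a network assigns to a class cannot oscillate rapidly as a function of $\tau$. As in \citet{telgarsky}, an oscillating target turns this into a lower bound. Our bound, however, is independent of the depth.

\begin{theorem}\label{thm:lower}
Let the random matrix $X\in\Pos_d$ have a compactly supported Lipschitz density $\rho$ with respect to $\mu$, and put $B=\int|\nabla\rho|\,d\mu$. For every $\omega>0$ and every scalar SPD network $f$ of width at most $d$ and any depth,
\begin{align}
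\Pr\big(\sgn f(X)\ne\sgn\cos(\omega\tau(X))\big)&\ge\frac12-\frac{8B}{\omega},\label{eq:class}\\
\E\min\big\{2,\,|f(X)-\cos(\omega\tau(X))|\big\}&\ge\frac12-\frac{8B}{\omega}.\label{eq:reg}
\end{align}
If some weight has rank less than $d$, in particular if some layer is narrower than the input, both bounds hold even when $f$ is an arbitrary real Borel function of $X_L$.
\end{theorem}

\begin{proof}
Call a measurable vector field $u$ on $\Pos_d$ \emph{expanding} if $|u|\le1$ almost everywhere and
\begin{equation}\label{eq:expand}
\int\langle u,\nabla\varphi\rangle\,d\mu\le0\quad\text{for every compactly supported Lipschitz }\varphi\ge0 .
\end{equation}

\emph{Step 1: one layer.} Let $r(Y)=-\log\lambda_{\min}(Y)$, a locally Lipschitz function. For almost every $Y$, the smallest eigenvalue $\lambda$ is simple. If $v$ is its unit eigenvector, then $dr(H)=-v^\top Hv/\lambda$. Since also $d\tau(H)=\tr(Y^{-1}H)$, we get
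\begin{equation}\label{eq:grad}
\nabla r=-\lambda vv^\top,\qquad|\nabla r|=1,\qquad\langle\nabla r,\nabla\tau\rangle=-1 .
\end{equation}
The field $\nabla r$ is expanding. This is a case of the subharmonicity of geodesically convex functions \citep{greene}, and we check it directly. With $dv$ the uniform probability measure on the unit sphere, the smooth functions
$$
r^{(p)}(Y)=\frac1p\log\int(v^\top Y^{-1}v)^p\,dv
$$
increase to $r$ as $p\to\infty$. By Proposition \ref{prop:geo}, $v^\top Y^{-1}v$ is a nonnegative combination of exponentials along every geodesic, so it is log-convex there. Positive powers and integrals preserve log-convexity. Hence $r^{(p)}$ is geodesically convex and $\Delta r^{(p)}\ge0$, where $\Delta$ is the Laplace--Beltrami operator. In the limit, $\int r\Delta\varphi\,d\mu\ge0$ for smooth compactly supported $\varphi\ge0$. Integration by parts gives (\ref{eq:expand}) for these $\varphi$, and mollification extends it to Lipschitz $\varphi$.

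Congruences are isometries and change $\tau$ by a constant. Therefore, for every invertible $V$, the gradient of $X\mapsto r(VXV^\top)$ is also expanding and satisfies the last two identities in (\ref{eq:grad}).

\emph{Step 2: gluing.} Let $s(X)=r(VXV^\top)$ and let $u$ be expanding. We claim that the field equal to $\nabla s$ on $\{s>0\}$ and to $u$ elsewhere is expanding. Take a smooth nondecreasing function $\eta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\eta_k=\eta(ks)$. For $\varphi$ as in (\ref{eq:expand}), the product rule and $|\nabla s|=1$ give
\begin{align*}
\int\langle\eta_k\nabla s+(1-\eta_k)u,\nabla\varphi\rangle\,d\mu
={}&\int\langle\nabla s,\nabla(\eta_k\varphi)\rangle\,d\mu+\int\langle u,\nabla((1-\eta_k)\varphi)\rangle\,d\mu\\
&-\int k\eta'(ks)\,\varphi\,\big(1-\langle u,\nabla s\rangle\big)\,d\mu .
\end{align*}
The first two integrals on the right are nonpositive by (\ref{eq:expand}). The last integral is nonnegative because $|u|\le1$. As $k\to\infty$ we have $\eta_k\to\one_{\{s>0\}}$ pointwise, and dominated convergence proves the claim.

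\emph{Step 3: inputs that are clipped.} Assume for now that all weights are invertible $d\times d$ matrices. Put
$$
V_l=W_l\cdots W_1,\qquad r_l(X)=r(V_lXV_l^\top),\qquad D=\{r_1\le0,\dots,r_L\le0\}.
$$
Let $u=0$ on $D$. Outside $D$, let $u=\nabla r_j$, where $j$ is the first index with $r_j(X)>0$. Starting from the zero field and applying Step 2 to $r_L,\dots,r_1$ in this order, we see that $u$ is expanding. By Step 1, $\langle u,\nabla\tau\rangle=-\one_{D^c}$ almost everywhere.

Let $h:\Sym_d\to[0,1]$ be Lipschitz and put $G(X)=h(X_L)$. Then $G$ is locally Lipschitz, and we claim that
\begin{equation}\label{eq:const}
\langle u,\nabla G\rangle=0\quad\text{almost everywhere.}
\end{equation}
This is trivial on $D$. Discard the null set where $G$ is not differentiable, or where some $V_lXV_l^\top$ has a repeated eigenvalue or the eigenvalue $1$. At a remaining point of $D^c$ we have $r_1,\dots,r_{j-1}<0<r_j$. Near this point the first $j-1$ rectifiers are idle, so $X_j=\sigma(V_jXV_j^\top)$. By (\ref{eq:grad}), replacing $X$ by $X+tu(X)$ only multiplies the smallest eigenvalue of $V_jXV_j^\top$ by $1-t$. This eigenvalue is less than $1$. Hence $X_j$, and therefore $G$, does not change for small $|t|$, which proves (\ref{eq:const}).

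Let $\chi:\R\to[-M,M]$ be Lipschitz. Apply (\ref{eq:expand}) to the two functions $\varphi=G\rho\,(M\pm\chi(\tau))$. By (\ref{eq:const}),
$$
\int G\,(M\pm\chi(\tau))\langle u,\nabla\rho\rangle\,d\mu\ \mp\int_{D^c}G\rho\,\chi'(\tau)\,d\mu\le0 .
$$
The first integral is at most $2MB$ in absolute value, so
\begin{equation}\label{eq:out}
\big|\E\big[\one_{D^c}\,h(X_L)\,\chi'(\tau)\big]\big|\le2MB .
\end{equation}
Every Borel function $h$ with values in $[0,1]$ is a limit of such Lipschitz functions in $L^1$ of the law of $X_L$. Thus (\ref{eq:out}) holds for all of them.

\emph{Step 4: inputs that are never clipped.} Write $X=e^{t/d}Y$ with $\det Y=1$, so that $\tau=t$. Scaling is an isometry, so $d\mu=dt\,d\nu(Y)$ for some measure $\nu$. The vector $\partial_t$ has length $d^{-1/2}\le1$. Fix $Y$ and an interval $J$ with endpoints $\alpha\le\beta$, possibly infinite. Since $\rho$ has compact support, integration by parts gives
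\begin{equation}\label{eq:ray}
\Big|\int_J\rho\,\chi'\,dt\Big|\le M\Big(\rho(\alpha)+\rho(\beta)+\int_J|\partial_t\rho|\,dt\Big)\le M\int_\R|\partial_t\rho|\,dt .
\end{equation}
The set of $t$ with $X\in D$ is a half-line. There $X_L=e^{t/d}V_LYV_L^\top$, so $f$ is affine in $t$ by (\ref{eq:scalar}). Hence, for each $c\in\R$, the set $D\cap\{f>c\}$ meets each ray in an interval. Integrating (\ref{eq:ray}) over $Y$ bounds its contribution by $MB$. We add (\ref{eq:out}), and separately take $J=\R$, to obtain
\begin{equation}\label{eq:key}
\big|\E\big[\one_{\{f>c\}}\chi'(\tau)\big]\big|\le3MB,\qquad\big|\E\chi'(\tau)\big|\le MB .
\end{equation}

\emph{Step 5: singular weights and narrow layers.} Pad every weight with zeros to size $d\times d$. This replaces $X_l$ by $X_l\oplus I$, so we may assume that all weights are square. The matrices $W_l+\epsilon I$ are invertible for small $\epsilon>0$, and the resulting networks converge pointwise to $f$ as $\epsilon\to0$. Thus (\ref{eq:key}) holds whenever $\Pr(f=c)=0$. It then holds for all $c$, since its left side is right-continuous in $c$.

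If some weight has rank less than $d$, then $V_L$ is singular. Each fixed $X$ therefore lies outside the set $D$ of the perturbed network once $\epsilon$ is small. Passing to the limit in (\ref{eq:out}) gives $|\E[h(X_L)\chi'(\tau)]|\le2MB$ for Lipschitz $h$ with values in $[0,1]$, and then for Borel $h$ as before. In this case (\ref{eq:key}) holds for every Borel function $f$ of $X_L$.

\emph{Step 6: the two errors.} Take $\chi(t)=\omega^{-1}\arcsin(\sin\omega t)$ and $M=\pi/(2\omega)$. Then $y=\chi'(\tau)$ equals $\sgn\cos\omega\tau$ almost surely. By (\ref{eq:key}), the probability in (\ref{eq:class}) is
$$
\frac12+\frac12\E y-\E\big[\one_{\{f>0\}}y\big]\ge\frac12-\frac72MB\ge\frac12-\frac{8B}\omega .
$$
For (\ref{eq:reg}), let $\bar f=-1+\int_{-1}^1\one_{\{f>c\}}\,dc$ be $f$ clipped to $[-1,1]$. By (\ref{eq:key}), $|\E[\bar f\cos\omega\tau]|\le7B/\omega$ and $|\E\cos2\omega\tau|\le B/(2\omega)$. The left side of (\ref{eq:reg}) is therefore at least
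$$
\E|\bar f-\cos\omega\tau|\ge\E\big[(\cos\omega\tau-\bar f)\cos\omega\tau\big]\ge\frac12-\frac{B}{4\omega}-\frac{7B}{\omega},
$$
which completes the proof.
\end{proof}

Both losses in Theorem \ref{thm:lower} are bounded, and every probability density is an $L^1$ limit of compactly supported Lipschitz densities. Hence, for \emph{every} absolutely continuous distribution, such as a nonsingular Wishart law, both errors are at least $1/2-o(1)$ as $\omega\to\infty$, uniformly over all networks of width at most $d$.

One more dimension changes the picture. The rectifier turns a zero corner into the constant $1$, which provides a bias. The bias moves the data into a small neighborhood of a scalar matrix, where a layer acts almost like a single ReLU neuron. We then keep the input in the upper left block and compute in the last column, at such a small amplitude that reading the input hardly disturbs it. Keeping a copy of the input beside a few registers follows \citet{hanin} and \citet{kidger}, and the latter also shrink signals to linearize an activation. The difficulty here is that the available neurons read and write only along one and the same rank-one matrix.

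\begin{theorem}\label{thm:upper}
Let $K\subset\Pos_d$ be compact and $1\le q\le d$. Let the coordinates of $g:\Sym_d\to\R^q$ be max-min strings of total length $n$. Then $g$ is a uniform limit on $K$ of SPD networks with full-rank weights, $d_1=\dots=d_L=d+1$, and depth
$$
L=d+2+(d^2+d+4)\,n .
$$
Consequently, SPD networks of width $d+1$ are dense in $C(K,\R^q)$.
\end{theorem}

\begin{proof}
By continuity, a small perturbation gives the weights full rank, so we may ignore that requirement. For a unit vector $w\in\R^{d+1}$ and $b\in\R$, define two maps on $\Sym_{d+1}$:
$$
T_{w,b}(H)=H+(b-w^\top Hw)_+\,ww^\top,\qquad Q_w(H)=H-(w^\top Hw)\,ww^\top .
$$
A map $H:K\to\Sym_{d+1}$ has \emph{cost} $J$ if, for some constant matrix $C$,
\begin{equation}\label{eq:cost}
H(X)=T_{w_J,b_J}\circ\dots\circ T_{w_1,b_1}(X\oplus0)+C .
\end{equation}
Adding a constant matrix is free. Applying $T_{w,b}$ adds one to the cost, because $T_{w,b}(H+C)=T_{w,b-w^\top Cw}(H)+C$. Applying $Q_w$ also adds one, because $Q_w(H)=T_{w,b}(H)-bww^\top$ on a bounded set when $b$ is large.

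\emph{Step 1: realization by a network.} We claim that every affine function of a map of cost $J$ is a uniform limit on $K$ of networks with all widths $d+1$ and depth $d+2+J$.

Choose $a>0$ with $a^2X\succeq I$ on $K$, and let $\delta>0$ be small. Take
$$
W_1=\begin{bmatrix}aI_d\\0\end{bmatrix},\qquad
W_{1+i}=\begin{bmatrix}I_d&a\delta^{-1/2}e_i\\0&0\end{bmatrix},\quad i=1,\dots,d .
$$
The first layer outputs $a^2X\oplus1$. For $Y\succeq I_d$, layer $1+i$ maps $Y\oplus1$ to $(Y+a^2\delta^{-1}e_ie_i^\top)\oplus1$. Thus
$$
X_{d+1}=\big(a^2\delta^{-1}(I_d+\delta X)\big)\oplus1 .
$$
Call a matrix function of $X$ \emph{available after $l$ layers} if it equals $UX_lU^\top$ for a matrix $U$ that does not depend on $X$. We have shown that $I+\delta(X\oplus0)$ is available after $d+1$ layers.

Given $w$ and $b$, put $V=(1+\delta b)^{-1/2}ww^\top+2(I-ww^\top)$. For $H$ in a bounded set,
$$
Y=V(I+\delta H)V=ww^\top+4(I-ww^\top)+O(\delta).
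$$
By first-order perturbation theory, the smallest eigenvalue of $Y$ is simple, has a unit eigenvector $\hat w=w+O(\delta)$, and equals
$$
\lambda=w^\top Yw+O(\delta^2)=1+\delta(w^\top Hw-b)+O(\delta^2).
$$
The other eigenvalues are close to $4$, so $\sigma(Y)=Y+(1-\lambda)_+\hat w\hat w^\top$. Since $V^{-1}\hat w=w+O(\delta)$,
\begin{equation}\label{eq:hinge}
V^{-1}\sigma\big(V(I+\delta H)V\big)V^{-1}=I+\delta\,T_{w,b}(H)+O(\delta^2).
\end{equation}
If $I+\delta H=UX_lU^\top$, then the choice $W_{l+1}=VU$ makes the left side of (\ref{eq:hinge}) available after $l+1$ layers. The maps $T_{w,b}$ are Lipschitz. By induction, for $H$ as in (\ref{eq:cost}), some function $I+\delta(H(X)-C)+O(\delta^2)$ is available after $d+1+J$ layers. Let the last weight be $\sqrt2\,U$ for the corresponding $U$. The last rectifier is then idle, and
$$
\log X_L=(\log2)I+\delta\,(H(X)-C)+O(\delta^2).
$$
An affine readout recovers $H$ with error $O(\delta)$, uniformly on $K$. This proves the claim.

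\emph{Step 2: registers.} Let $\Gamma$ be an invertible linear map of $\Sym_d$ and let $y:K\to\R^d$ be continuous. We say that $(\Gamma,y)$ is \emph{stored at cost $J$} if, for every small $\theta>0$, there is a map $H_\theta$ of cost $J$ with
\begin{equation}\label{eq:store}
H_\theta(X)=\begin{bmatrix}\Gamma(X)+o(1)&\theta^3\,(y(X)+o(1))\\ \theta^3\,(y(X)+o(1))^\top&0\end{bmatrix},
\end{equation}
uniformly on $K$ as $\theta\to0$. The pair $(\mathrm{id},0)$ is stored at cost $0$, and adding a constant vector to $y$ is free. Write $v=e_{d+1}$. The map $Q_v$ resets the corner to zero and changes nothing else.

\emph{Step 3: reading the input.} Fix a unit vector $u\in\R^d$ and $t\in\R$, and let $w=(\theta tu,\sqrt{1-\theta^2t^2})$. Then
$$
w^\top H_\theta w=\theta^2t^2\,u^\top\Gamma(X)u+o(\theta^2).
$$
So $Q_w$ changes the upper left block by $O(\theta^4)$, and the upper right block by $-\theta^3t^3(u^\top\Gamma(X)u)u+o(\theta^3)$. Hence $Q_vQ_w$ keeps $\Gamma$ and performs, at cost $2$, the update
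\begin{equation}\label{eq:read}
y\ \longmapsto\ y-t^3\,(u^\top\Gamma(X)u)\,u .
\end{equation}
Fix a coordinate $k$. The unit vectors with nonzero $k$th entry are dense in the sphere, so we can choose $N$ of them whose matrices $uu^\top$ form a basis of $\Sym_d$. As $\Gamma$ is invertible, the corresponding functions $u^\top\Gamma(X)u$ form a basis of the linear functions of $X$. Thus, at cost $2N$, we can add any affine function of $X$ to $y_k$, while the other coordinates of $y$ change only by linear functions of $X$.

\emph{Step 4: rectifying a register.} Let $u=\pm e_k\in\R^{d+1}$ with $k\le d$, and put
$$
w_1=\frac{u+v}{\sqrt2},\qquad w_2=\frac{u-3v}{\sqrt{10}},\qquad w_3=\frac{u-v}{\sqrt2}.
$$
We apply $Q_{w_1}$, $T_{w_2,0}$, $Q_{w_3}$ and $Q_v$ in this order. These maps read and change only the $2\times2$ block in the basis $(u,v)$. The first one gives
$$
\begin{bmatrix}p&z\\z&0\end{bmatrix}\longmapsto
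H'=\frac p4\begin{bmatrix}3&-1\\-1&-1\end{bmatrix}-\frac z2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
$$
Here $w_2^\top H'w_2=-\frac45z$ does not depend on $p$, so $T_{w_2,0}(H')=H'+\frac45z_+w_2w_2^\top$. The map $Q_{w_3}$ is linear, and
$$
Q_{w_3}(H')=\frac p2\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
Q_{w_3}(w_2w_2^\top)=\frac1{10}\begin{bmatrix}-3&1\\1&5\end{bmatrix}.
$$
After $Q_v$, the total effect is exactly
\begin{equation}\label{eq:relu}
\begin{bmatrix}p&z\\z&0\end{bmatrix}\longmapsto
\begin{bmatrix}\frac12p-\frac6{25}z_+&\frac2{25}z_+\\[1mm]\frac2{25}z_+&0\end{bmatrix}.
\end{equation}
In (\ref{eq:store}) we have $z=O(\theta^3)$. So the new $\Gamma$ is the old one with its $(k,k)$ entry halved, and it is still invertible. At cost $4$, the register $y_k$ becomes $\frac2{25}\max(y_k,0)$ if $u=e_k$, and $\frac2{25}\min(y_k,0)$ if $u=-e_k$. The other registers are unchanged.

\emph{Step 5: assembling the strings.} For each $k\le q$, we maintain
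\begin{equation}\label{eq:inv}
y_k=c_k\,\gamma_k+(\text{an affine function of }X),\qquad c_k>0,
\end{equation}
where $\gamma_k$ is the part of the $k$th string computed so far. This holds initially, since $y=0$ and a string of length zero is affine. Suppose that the next operation of the $k$th string uses the affine function $\ell$. By Step 3 we make $y_k=c_k(\gamma_k-\ell)$. Step 4 turns this into
$$
\tfrac2{25}c_k\big(\max(\gamma_k,\ell)-\ell\big)\qquad\text{or}\qquad\tfrac2{25}c_k\big(\min(\gamma_k,\ell)-\ell\big),
$$
as required. This preserves (\ref{eq:inv}) for all registers and costs $2N+4=d^2+d+4$.

After $n$ such rounds, $g$ is a fixed affine function of $(\Gamma(X),y(X))$. By (\ref{eq:store}), it is within $o(1)$ of an affine function of $H_\theta$. We first choose $\theta$ small, and then choose $\delta$ small in Step 1. This proves the first assertion, and Proposition \ref{prop:string} gives the second.
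\end{proof}

\begin{corollary}\label{cor:width}
Let $K\subset\Pos_d$ be compact with $\mu(K)>0$, let $1\le q\le d$, and let $1\le p<\infty$. In each of the spaces $C(K,\R^q)$ and $L^p(K,\R^q)$, the SPD networks of width at most $m$ are dense if and only if $m\ge d+1$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:upper}, since continuous functions are dense in $L^p$. For necessity, apply the remark after Theorem \ref{thm:lower} to the normalized restriction of $\mu$ to $K$. For large $\omega$, the first output of every network of width at most $d$ has mean absolute distance at least $1/4$ from the continuous function $\cos\omega\tau$.
\end{proof}

Note that one scalar feature suffices for classification with any number of classes. If $f$ is within $1/2$ of the class index, then the logits $2jf-j^2$ select that class, and they are affine in $\log X_L$. By Lusin's theorem, networks of width $d+1$ therefore approach the Bayes error under every distribution.

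\section{Results on finite samples}
One might try to observe Theorem \ref{thm:lower} by measuring the training error. The next result shows that the obstruction is absent on every finite sample when $d\ge2$. It also shows that Theorem \ref{thm:lower} is not caused by a collapse of the layers.

\begin{theorem}\label{thm:finite}
Let $d\ge2$ and let $X^{(1)},\dots,X^{(n)}\in\Pos_d$ be distinct. For all labels $y_1,\dots,y_n\in\R$ and all $\epsilon>0$, there is an SPD network with full-row-rank weights, $d_1=\dots=d_L=2$ and $L=6n-3$ such that $|f(X^{(i)})-y_i|<\epsilon$ for every $i$. Conversely, if networks of width at most $d$ and depth at most $L$ achieve this for all labels and all $\epsilon$, then $L\ge(n-N-1)/d^2$.
\end{theorem}

\begin{proof}
For a generic vector $\xi\in\R^d$, the positive numbers $x_i=\xi^\top X^{(i)}\xi$ are distinct. Order them increasingly and start with the constant string $y_1$. Suppose that a string $g$ fits the first $i-1$ points. Replace it by
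$$
\max\big(g,\ y_i+\kappa(x-x_i)\big)\ \text{ if }g(x_i)\le y_i,\qquad
\min\big(g,\ y_i-\kappa(x-x_i)\big)\ \text{ otherwise.}
$$
For large $\kappa$, the new string fits the first $i$ points. We obtain a string of length $n-1$ that fits them all. Theorem \ref{thm:upper} in dimension one approximates it by a network of width $2$ and depth $3+6(n-1)$. Replace the first weight $W_1$ by $W_1\xi^\top\in\R^{2\times d}$ and perturb it to have full row rank.

For the converse, there are finitely many architectures, and each has at most $P=Ld^2+N+1$ parameters. The map from the parameters to $(f(X^{(i)}))_{i\le n}$ is definable in the real exponential field, which is o-minimal \citep{wilkie}. In an o-minimal structure, neither taking the image under a definable map nor taking the closure increases dimension \citep[Chapter 4]{dries}. If $P<n$, the attainable label vectors therefore form a nowhere dense subset of $\R^n$.
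\end{proof}

In particular, take the labels $\sgn\cos(\omega\log\det X)$ with $\omega$ large and $d\geq2$. An SPDNet with non-increasing widths and unconstrained weights can classify every training sample correctly, while every such network has population error at least $1/2-8B/\omega$.

\section{Conclusion}
We determined the minimum width of a universal SPD network with the eigenvalue rectifier. For $d\times d$ inputs and at most $d$ outputs, it is $d+1$ in both the uniform and the $L^p$ norms. Dropping the orthogonality constraint makes depth useful and allows every finite sample to be fitted, but universality also requires a layer wider than the input. The lower bound concerns a single stream of layers of the form (\ref{eq:net}), and does not cover parallel branches or additive biases. The upper bound uses weights of very different scales and makes no claim about training. The optimal depth at width $d+1$, and the minimum width for other matrix activation functions, remain open.

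\end{document}
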